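\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{No-Regret Caching with Memory Nearly Linear in the Cache Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cache of capacity $C$ can serve any sequence of $T$ requests with regret $O(\sqrt{CT})$, and this rate is optimal. Known policies that attain it keep statistics on far more files than they store. We show that this is unnecessary. We give a policy with regret $O(\sqrt{CT})$ that uses $C\,\mathrm{polylog}(T/C)$ words of memory, for any catalog size, and polylogarithmic time per request. The memory is optimal up to the polylogarithmic factor. The result follows from a reduction that replaces the catalog, online, by a virtual catalog of nearly linear size in $C$ on which any caching policy can be run. Consequently, the same order of memory, up to one more logarithm, suffices to match even the leading constant of the minimax regret. The $O(\sqrt{CT})$ rate extends to noisy request estimates. These results hold in the usual model of an oblivious adversary. If the adversary sees past cache contents and the catalog is large, we prove that the optimal regret with $\Theta(W)$ words, $W\ge C$, is $\Theta(\sqrt{CT}+CT/W)$.
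\end{abstract}

\section{Introduction}

A cache needs memory both for its files and for the metadata on which it bases its decisions. Least-Recently-Used keeps a few words per cached file, so its metadata grows with the capacity $C$ and not with the catalog size $N$. Its performance, however, can be very poor on unfavorable request sequences.

Online learning provides policies that perform well on every sequence~\cite{paschos}. They are evaluated by their \emph{regret}, the number of misses in excess of the best static cache over $T$ requests. The optimal regret is $\Theta(\sqrt{CT})$~\cite{paschos,bhatt}. It is attained by gradient descent and by Follow-the-Perturbed-Leader (FPL)~\cite{kv}, and both now have fast implementations~\cite{carra,nfpl2}. These policies maintain a weight or a counter for every file.

Ben Mazziane et al.~\cite{nfpl} pointed out that a memory-constrained cache cannot afford exact counts. They analyzed FPL with unbiased request estimates and left the case of approximate counting structures open. The work closest to ours is that of Zhang et al.~\cite{zhang}, who combine FPL with a Johnson--Lindenstrauss projection to reduce memory while keeping the regret sublinear. For i.i.d.\ requests, Bura et al.~\cite{bura} keep counters for a subset of the catalog only.

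Approximate counting faces a barrier. An error of $\epsilon T$ in each count can cost order $C\epsilon T$ misses, so the optimal rate calls for $\epsilon\approx1/\sqrt{CT}$. On a large catalog, this accuracy requires $\Omega(1/\epsilon)=\Omega(\sqrt{CT})$ bits~\cite{bdw}. Memory-bounded algorithms for the experts problem~\cite{swxz,pz,pr} do not remove the barrier. With $N$ experts and $W$ words their optimal regret is $\tilde\Theta(\sqrt{NT/W})$, which is vacuous for large catalogs even when $C=1$. Peng and Rubinstein~\cite{pr} ask what can be gained when the losses have structure. To our knowledge, no caching policy was known to attain the optimal rate with $o(\min\{N,\sqrt{CT}\})$ words.

In this paper, we show that a cache can compete with the most popular files without estimating their popularity. Let $k=\Theta(\log(2T/C))$. Our contributions are as follows.
\begin{itemize}
\item We give an online \emph{catalog compressor}. It maps the catalog to $C\,\mathrm{poly}(k)$ labels and changes the number of hits of the best static cache for the worse by only a lower-order term (Theorem~\ref{th:main}).
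\item We obtain regret $O(\sqrt{CT})$, with no logarithmic factor, using $O(Ck^9)$ words, polylogarithmic time per request, and $O(k^5\sqrt{CT})$ fetches (Corollary~\ref{co:fpl}). With $O(Ck^{10})$ words, the regret is within a factor $1+o(1)$ of the best achievable with unlimited memory (Corollary~\ref{co:minimax}).
\item We extend the first guarantee to the noisy estimates of~\cite{nfpl} (Corollary~\ref{co:noisy}).
\item We determine the memory--regret tradeoff against adaptive adversaries on large catalogs, where the $\sqrt{CT}$ barrier cannot be avoided (Theorem~\ref{th:adaptive}).
\end{itemize}
Section~\ref{sec:model} presents the model. Section~\ref{sec:main} constructs the compressor and derives the caching policies. Section~\ref{sec:adaptive} treats adaptive adversaries, and Section~\ref{sec:conclusion} concludes.

\section{System Description and Background}\label{sec:model}

\subsection{Caching Problem: Model and Notation}

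The catalog is $[N]=\{1,\dots,N\}$, and $1\le C\le\min\{N,T\}$.

\noindent\textbf{Cache state.} At each step $t\in[T]$ the policy chooses a set $X_t$ of at most $C$ files. It then receives a request $\sigma_t\in[N]$.

\noindent\textbf{Cost.} A \emph{track} is a sequence $A=(A_t)$ of sets of files, where $A_t$ is chosen before $\sigma_t$ is revealed. Step $t$ is a hit for $A$ if $\sigma_t\in A_t$ and a miss otherwise. We write $M(A)$ for the number of misses. A fixed set is regarded as a constant track, and unions of tracks are taken step by step. A \emph{slot} is a track with $|A_t|\le1$ for all $t$.

\noindent\textbf{Memory.} The memory of a policy is everything it carries from one step to the next, including hash functions and random seeds. The policy knows $t$ and may draw fresh random numbers. A word has $\Theta(\log(NT))$ bits, and arithmetic on words, including finite-field arithmetic, takes constant time.

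\subsection{Caching and Online Learning}

The regret of a policy is
\[
\mathcal R_T=\max_{\sigma\in[N]^T}\Big\{\E M(X)-\min_{|U|=C}M(U)\Big\}.
\]
As in~\cite{bhatt,nfpl,nfpl2}, the adversary is \emph{oblivious}: $\sigma$ does not depend on the random choices of the policy. A bound on $\mathcal R_T$ also holds for shorter sequences, since appending requests for a file of an optimal set cannot decrease the regret.

Let $\mathcal R^*_T(N,C)$ be the minimum regret over all policies, with no limit on memory. It is nondecreasing in $N$, and it is $\Omega(\sqrt{CT})$ for $N\ge2C$~\cite{paschos,bhatt}.

\subsection{Follow-the-Perturbed-Leader (FPL)}

Let $\eta=\lceil\sqrt{T/C}\rceil$. FPL draws independent noises $\gamma_i$, uniform on $\{0,\dots,\eta-1\}$. It caches the $C$ files with the largest sum of past request count and noise, breaking ties in a fixed order. We recall the argument of~\cite{kv} in this setting.

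\begin{lemma}\label{le:fpl}
FPL has regret at most $2\sqrt{CT}$ and makes at most $\sqrt{CT}$ replacements in expectation.
\end{lemma}
\begin{IEEEproof}
By induction on $t$, the quantity $\sum_{i\in X_1}\gamma_i+\sum_{s\le t}\ind{\sigma_s\in X_{s+1}}$ is at least the total perturbed count of $X_{t+1}$ after $t$ requests. Thus the sets $X_{t+1}$ have at most $C(\eta-1)$ fewer hits than the best static cache. We have $X_{t+1}\ne X_t$ only if $\sigma_t\in X_{t+1}\setminus X_t$. Given the other noises, this happens for at most one value of $\gamma_{\sigma_t}$. So there are at most $T/\eta$ replacements in expectation, and the regret is at most $C(\eta-1)+T/\eta$.
\end{IEEEproof}

\section{Compressing the Catalog}\label{sec:main}

A \emph{compressor} is an online algorithm that maintains a collection of slots, called \emph{labels}, which are pairwise disjoint at every step. A label acts as a virtual file whose meaning may change over time. For a set $V$ of labels, $M(V)$ is the number of misses of their union. Throughout this section,
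\[
k=\lceil\log_2(T/C)\rceil+3 .
\]

\begin{theorem}[Catalog compression]\label{th:main}
Let $m$ be a power of two with $2C\le m\le128T$. There is a compressor with $km$ labels such that, for every $\sigma\in[N]^T$,
\[
\E\min_{|V|\le C}M(V)\le\min_{|U|=C}M(U)+\Delta ,
\]
where $V$ ranges over sets of labels, $U$ ranges over sets of files, and
\[
\Delta=26\,kC\sqrt{T/m}+65\,Ck^2 .
\]
It uses $O(mk^7)$ words and $O(k^5)$ time per request. The expected total number of changes to the contents of labels is $O(k^4\sqrt{mT})$.
\end{theorem}

The construction has three stages. We first compete with a single file (Section~\ref{ss:one}). We then build a ranked list whose first $j$ positions compete with any $j$ files, for all $j\le k$ (Section~\ref{ss:list}). Finally, we hash the catalog into $m$ buckets and keep one list per bucket (Section~\ref{ss:proof}).

Let $H=2^L$ be the smallest power of two that is at least $\max\{4k^2,k\sqrt{T/m}\}$, and let $\beta=(2L+1)/H$. Since $k\ge3$ and $T/m\le2^k$, we have
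\begin{equation}\label{e:params}
6\le L\le2k,\qquad\beta\le\tfrac12,\qquad2^{-k}T\le C/8 .
\end{equation}
Each component below uses its own independent randomness and has no influence on its input tracks. We may therefore analyze it with its inputs fixed and then take expectations over the inputs.

\subsection{Competing with One File}\label{ss:one}

The \emph{booster} (Algorithm~\ref{alg:boost}) takes a slot $A$ and returns a slightly better slot $A^+$. It occasionally starts a \emph{trial} for a file that $A$ has missed. The \emph{credit} of a trial is one plus the lead, in hits, that its file has taken over $A$ since the trial started. Its \emph{level} is the integer part of the base-two logarithm of its highest credit so far. Several trials may hold the same file. We say that a trial \emph{arrives} at level $0$ when it is created, and at level $j\ge1$ when it is promoted to that level.

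\begin{algorithm}[t]
\caption{Booster}\label{alg:boost}
\KwIn{A slot $A$; $H=2^L$}
\KwOut{A slot $A^+$}
Draw $J\in\{0,\dots,L-1\}$ with $\Pr(J=j)=(2(L-j)-1)/L^2$\;
\For{each step $t$}{
Let $A_t^+$ hold the file of the trial of level $J$ if there is one; otherwise $A_t^+\gets A_t$\;
Observe $\sigma_t$\;
For each trial, with file $i$, add $\ind{\sigma_t=i}-\ind{\sigma_t\in A_t}$ to its credit\;
Delete the trials of credit $0$, and promote to level $j+1$ each trial of level $j$ and credit $2^{j+1}$\;
If $\sigma_t\notin A_t$, then with probability $1/H$ create a trial with file $\sigma_t$, credit $1$ and level $0$\;
Simultaneously delete every trial of level $L$ and every trial for which some younger trial has at least the same level\label{li:prune}\;
}
\end{algorithm}

After line~\ref{li:prune}, levels strictly decrease from the oldest trial to the youngest. Hence at most $L$ trials remain, at most one per level. A trial deleted because of a younger one is \emph{displaced}. Levels rise by at most one per step, so a trial can be displaced at level $j$ only at a step when a younger trial arrives at level $j$.

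A trial of the best file may well be displaced. The point of the analysis is that frequent displacements require many trials to climb, and the booster profits from those trials instead.

Sampling a request and then following its file is the sample-and-hold idea of~\cite{ev}. Improving a baseline repeatedly with a small pool of sampled candidates, and reasoning about the times at which a sampled candidate would survive, come from~\cite{pz,pr}. Asi et al.~\cite{asi} also gain over a baseline by betting on rising experts at random levels, in a model that does not limit memory.

\begin{lemma}[Booster]\label{le:boost}
For every request sequence, every fixed slot $A$, and every file $i$,
\[
\E M(A^+)\le M(A)-\frac{(1-\beta)M(A)-M(\{i\})-H}{L^2}.
\]
\end{lemma}
\begin{IEEEproof}
Let $z_j$ be $2^j$ times the expected number of arrivals at level $j$, so that $z_0=M(A)/H$. The trials evolve independently of $J$. Put $R=M(A)-M(\{i\})$.

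\emph{Step 1: arrivals yield hits.} Suppose $J=j$. Then $M(A)-M(A^+)$ is the sum, over all trials, of their change in credit while at level $j$. A trial arrives at level $j$ with credit $2^j$. It contributes $2^j$ if it is promoted, and at least $-2^j$ otherwise, because credits are nonnegative. Hence
\[
\E[M(A)-M(A^+)\mid J=j]\ge z_{j+1}-z_j .
\]
Averaging over $J$ and summing by parts gives
\begin{equation}\label{e:profit}
L^2\,\E[M(A)-M(A^+)]\ge z_L+2\sum_{j=0}^{L-1}z_j-(2L+1)z_0 .
\end{equation}

\emph{Step 2: regret forces arrivals.} We claim that
\begin{equation}\label{e:arrivals}
z_L+2\sum_{j=0}^{L-1}z_j\ge R-H .
\end{equation}
We may assume $R>H$. The sequence
\[
D_t=\sum_{s\le t}\big(\ind{\sigma_s=i}-\ind{\sigma_s\in A_s}\big)
\]
starts at $0$, moves by at most one per step, and ends at $R$. For $v\in[R]$, let $t_v=1+\max\{t:D_t=v-1\}$. Then $t_1<\dots<t_R$, $D_{t_v}=v$, and $D_t\ge v$ for all $t\ge t_v$. At step $t_v$, file $i$ is requested and $A$ misses, so a trial for $i$ is created with probability $1/H$.

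Fix $v\le R-H$ and suppose this trial is created. While it exists, its credit is $1+D_t-v\ge1$. If it still exists at step $t_{v+2^{j+1}-1}$, its credit becomes $2^{j+1}$. Therefore it arrives at level $L$ unless, for some $j<L$, it is displaced at level $j$ during
\[
I_{v,j}=\{t:\ t_v<t<t_{v+2^{j+1}-1}\}.
\]
Let $n_{v,j}$ count the arrivals at level $j$ during $I_{v,j}$ by trials created after step $t_v$. A trial is never affected by older trials, so $n_{v,j}$ is independent of the coin tossed at step $t_v$. By a union bound, the probability that a trial is created at $t_v$ and arrives at level $L$ is at least
\[
\frac1H\Big(1-\sum_{j<L}\E n_{v,j}\Big).
\]
For a fixed $j$, each step lies in fewer than $2^{j+1}$ of the intervals $I_{v,j}$, so $\sum_v\E n_{v,j}\le2z_j$. Summing over $v\le R-H$ and multiplying by $H=2^L$ gives $z_L\ge R-H-2\sum_{j<L}z_j$, which is~\eqref{e:arrivals}.

The lemma follows from \eqref{e:profit}, \eqref{e:arrivals}, and $(2L+1)z_0=\beta M(A)$.
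\end{IEEEproof}

A \emph{predictor} is a chain of $2kL^2$ boosters. The first receives the empty slot, and each subsequent booster receives the output of the previous one. A predictor uses $O(k^4)$ words and $O(k^4)$ time per request. It outputs only files that appear in its own request sequence.

\begin{lemma}[Predictor]\label{le:pred}
On any sequence of $T'$ requests and for every file $i$, the output $y$ of a predictor satisfies
\[
\E M(y)\le(1+2\beta)M(\{i\})+2H+2^{-k}T' .
\]
\end{lemma}
\begin{IEEEproof}
Let $\mu=(M(\{i\})+H)/(1-\beta)$. Lemma~\ref{le:boost} states that
\[
\E M(A^+)-\mu\le\Big(1-\frac{1-\beta}{L^2}\Big)(M(A)-\mu).
\]
The empty slot has $T'$ misses. Since $\beta\le1/2$, iterating gives $\E M(y)\le\mu+e^{-k}T'$. Finally, $1/(1-\beta)\le1+2\beta\le2$.
\end{IEEEproof}

\subsection{Competing with a Few Files}\label{ss:list}

Independent predictors could all choose the same file. We prevent this by hashing files into disjoint cells. A given hash function may put two popular files in one cell, so we use several and combine their results without creating duplicates.

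\noindent\textbf{Gates.} A \emph{gate} combines two tracks $A$ and $A'$. It is a saturating counter of the kind used in finite-memory prediction~\cite{mf}. It keeps a counter $c\in\{0,\dots,H\}$, initially $0$, and a threshold $\theta$ drawn once, uniformly from $[H]$. Its output $G=\mathrm{Gate}(A,A')$ is $A'_t$ if $c\ge\theta$ and $A_t$ otherwise. It increments $c$ if $\sigma_t\in A'_t\setminus A_t$ and $c<H$. It decrements $c$ if $\sigma_t\in A_t\setminus A'_t$ and $c>0$. The counter does not depend on $\theta$.

\begin{lemma}[Gate]\label{le:gate}
For fixed tracks $A$ and $A'$, let $d$ be the smaller of $|\{t:\sigma_t\in A'_t\setminus A_t\}|$ and $|\{t:\sigma_t\in A_t\setminus A'_t\}|$. Then $d\le\min\{M(A),M(A')\}$, and
\[
\E M(G)\le\min\{M(A),\,M(A')+H\}+d/H .
\]
\end{lemma}
\begin{IEEEproof}
The gate follows $A'$ with probability $c/H$. Pair each decrement from $c$ to $c-1$ with the latest preceding increment from $c-1$ to $c$. There are at most $d$ pairs. On a pair, each input misses once, and the gate misses $1-\frac{c-1}{H}+\frac cH=1+\frac1H$ times in expectation. At most $H$ increments are unpaired, and $A$ misses at each of them. At all other steps, the gate hits whenever either input does.
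\end{IEEEproof}

\noindent\textbf{Rows.} Let $n=k^2$. Draw $g_1,\dots,g_k:[N]\to[n]$ independently from a universal family, in which any two files collide with probability at most $1/n$. Row $\ell$ has $n$ cells. Its cell $s$ runs a predictor, with output $y_{\ell,s}$, on the requests with $g_\ell(\sigma_t)=s$. The output stays unchanged between these requests. Set $Y_\ell(0,s)=Y_\ell(j,0)=\emptyset$ and, for $j\in[k]$ and $s\in[n]$,
\[
Y_\ell(j,s)=\mathrm{Gate}\big(Y_\ell(j,s-1),\ Y_\ell(j-1,s-1)\cup y_{\ell,s}\big).
\]
At each step, $Y_\ell(j,s)$ holds at most $j$ files, all from cells $1,\dots,s$.

\noindent\textbf{Merges.} A \emph{list} $Z=(Z_1,\dots,Z_j)$ consists of slots that are pairwise disjoint at every step. Write $Z^{\le p}=Z_1\cup\dots\cup Z_p$. Let $Y$ be a track with at most $j$ files. At each step, arrange its files in a list $(Q_1,\dots,Q_j)$ as follows. Files that also appear in $Z$ take the position they have in $Z$. The others fill the remaining positions in increasing order. Define $\tilde Z=\mathrm{Merge}(Z,Y)$ by
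\[
\tilde Z_p=\mathrm{Gate}(Z_p,Q_p),\qquad p\in[j].
\]
No file occurs at two different positions of $Z$ and $Q$, so $\tilde Z$ is a list. This operation is an online counterpart of the merging of bases in swap rounding~\cite{cvz}.

\begin{lemma}[Merge]\label{le:merge}
For fixed $Z$ and $Y$ and every $p\le j$,
\begin{align*}
\E M(\tilde Z^{\le p})&\le(1+1/H)\,M(Z^{\le p}),\\
\E M(\tilde Z^{\le j})&\le(1+1/H)\,M(Y)+jH .
\end{align*}
\end{lemma}
\begin{IEEEproof}
Let $d_q$ be the quantity $d$ of the gate at position $q$. A request that hits $Q_q$ and misses $Z_q$ misses all of $Z$, and each request hits at most one $Q_q$. Hence $\sum_qd_q\le M(Z^{\le j})\le M(Z^{\le p})$. Symmetrically, $\sum_qd_q\le M(Y)$. Hits are additive over the positions of a list. Summing the bounds of Lemma~\ref{le:gate}, expressed in hits, over $q\le p$ and over $q\le j$ gives the two claims.
\end{IEEEproof}

A \emph{ranker} consists of the $k$ rows and the following chain of $k^2$ merges. Start with the list of length zero. For $j=1,\dots,k$, append an empty slot and then merge the list successively with $Y_1(j,n),\dots,Y_k(j,n)$. The output is the final list, of length $k$. The whole chain is evaluated at every step.

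\begin{lemma}[Ranker]\label{le:rank}
Fix $g_1,\dots,g_k$ and a sequence of $T'$ requests. Let $U$ be a set of $j\in[k]$ files on which some $g_\ell$ is injective. The output $Z$ of the ranker satisfies
\[
\E M(Z^{\le j})\le\Big(1+\frac{10k^2}{H}\Big)M(U)+8jH+2^{1-k}T' .
\]
\end{lemma}
\begin{IEEEproof}
Consider row $\ell$. If $s\in g_\ell(U)$, let $\mu_s$ be the expected number of misses of $y_{\ell,s}$ on the requests of cell $s$. Otherwise, let $\mu_s$ be the number of these requests. Apply Lemma~\ref{le:pred} in each cell of $g_\ell(U)$ to its unique file from $U$. This gives
\[
\sum_s\mu_s\le(1+2\beta)M(U)+2jH+2^{-k}T' .
\]
Let $j_s=|g_\ell(U)\cap[s]|$. Let $e_s$ be the expected number of misses of $Y_\ell(j_s,s)$ on the requests of cells $1,\dots,s$. Other requests do not affect the gate defining this track, so Lemma~\ref{le:gate} applies to this subsequence. Compare with the second input if $s\in g_\ell(U)$ and with the first input otherwise. We get
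\[
e_s\le(1+1/H)(e_{s-1}+\mu_s)+H\,\ind{s\in g_\ell(U)},
\]
which also holds trivially when $j_s=0$. Since $e_0=0$,
\[
\E M(Y_\ell(j,n))=e_n\le(1+1/H)^{k^2}\Big(\sum_s\mu_s+jH\Big).
\]
Apply the second bound of Lemma~\ref{le:merge} to the merge with $Y_\ell(j,n)$, and the first bound to each later merge. Then $\E M(Z^{\le j})$ is at most
\[
(1+1/H)^{2k^2}\big((1+2\beta)M(U)+4jH+2^{-k}T'\big).
\]
As $H\ge4k^2$, the first factor is at most $1+4k^2/H\le2$. The coefficient of $M(U)$ is thus at most $1+(4k^2+8L+4)/H$. This is at most $1+10k^2/H$, because $L\le2k$ and $k\ge3$.
\end{IEEEproof}

\subsection{The Compressor}\label{ss:proof}

Draw $h:[N]\to[m]$ from a $(k+1)$-wise independent family. Bucket $b$ runs a ranker on the requests with $h(\sigma_t)=b$. The labels are the $km$ positions of the resulting lists. A list holds only files of its own bucket, so the labels are disjoint. The two levels of hashing follow the pattern of perfect hashing~\cite{fks}, except that the set to be separated is unknown.

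\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Fix $\sigma$ and an optimal set $U$. Let $U_b=U\cap h^{-1}(b)$. Call a bucket with $U_b\ne\emptyset$ \emph{good} if $|U_b|\le k$ and some $g_\ell$ is injective on $U_b$, and \emph{bad} otherwise. Let $V$ consist of the first $|U_b|$ labels of each good bucket $b$. Then $|V|\le C$, and $V$ depends only on the hash functions. We bound $\E M(V)-M(U)$ bucket by bucket. Buckets with $U_b=\emptyset$ contribute zero.

\emph{Bad buckets.} Fix $i\in U$. The probability that at least $k$ other files of $U$ share its bucket is at most $(C/m)^k\le2^{-k}$. If $|U_b|\le k$, each $g_\ell$ fails to be injective on $U_b$ with probability at most $\binom k2/k^2<1/2$. So $i$ lies in a bad bucket with probability at most $2^{1-k}$. Bad buckets therefore contribute at most $2^{1-k}T$ in expectation.

\emph{Good buckets.} Let $M_b$ be the number of requests in bucket $b$ for files outside $U$. Such a file shares a bucket with a file of $U$ with probability at most $C/m$. Hence
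\[
\E\sum_{b:\,U_b\ne\emptyset}M_b\le CT/m .
\]
By Lemma~\ref{le:rank}, good buckets contribute at most $10k^2CT/(mH)+8CH+2^{1-k}T$ in expectation.

Adding the two contributions and using~\eqref{e:params},
\[
\E M(V)-M(U)\le\frac{10k^2CT}{mH}+8CH+\frac C2 .
\]
Since $k\sqrt{T/m}\le H\le8k^2+2k\sqrt{T/m}$, this is at most $\Delta$.

\emph{Resources.} A ranker has $k^3$ predictors of $O(k^4)$ words each, and $O(k^4)$ gates on sets of at most $k$ files. The hash functions take $O(k)$ words. The memory is thus $O(mk^7)$ words. A request updates $k$ predictors and the gates of one ranker, which takes $O(k^5)$ time.

A list changes only if the level-$J$ trial of one of its boosters changes or one of its gates switches input. A request creates $O(k^4/H)$ trials in expectation, and each trial enters and leaves level $J$ at most once. A request makes each gate of its bucket switch with probability at most $1/H$. Each such event affects at most $k$ labels. The expected number of label changes is therefore $O(k^5T/H)=O(k^4\sqrt{mT})$.
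\end{IEEEproof}

\subsection{Compression for Caching}

Let $\mathcal A$ be any policy for a catalog of $km$ files, and run it on the labels. When the requested file is held by a label, pass that label to $\mathcal A$ as a request. Otherwise, pass nothing. Cache the files held by the labels that $\mathcal A$ selects.

Given the randomness of the compressor, $\mathcal A$ faces a fixed sequence of at most $T$ requests, and each of its hits is a real hit. By Theorem~\ref{th:main}, the combined policy satisfies
\begin{equation}\label{e:reduction}
\mathcal R_T\le\mathcal R_T(\mathcal A)+\Delta .
\end{equation}
Below we take $m$ to be the smallest power of two that is at least $Ck^2$ or at least $Ck^3$. Both choices are admissible, because $Ck^3\le4C2^k\le64T$.

\begin{corollary}[Optimal regret in nearly linear memory]\label{co:fpl}
For every catalog size, there is a policy with $\mathcal R_T=O(\sqrt{CT})$ that uses $O(Ck^9)$ words. It takes $O(k^5+\log C)$ time per request and fetches $O(k^5\sqrt{CT})$ files into the cache in expectation.
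\end{corollary}
\begin{IEEEproof}
Take $m\in[Ck^2,2Ck^2)$ and let $\mathcal A$ be FPL, with its selected labels kept in a heap. Since $k^2=O(\sqrt{T/C})$, we have $\Delta=O(\sqrt{CT})$. Every fetch is caused by a replacement made by FPL or by a label change. The claims follow from \eqref{e:reduction}, Lemma~\ref{le:fpl}, and Theorem~\ref{th:main}.
\end{IEEEproof}

\begin{remark}[The memory is nearly optimal]
A policy with $s\le\frac C2\log_2\frac N{4C}-1$ bits has regret at least $T/4$. To see this, draw a uniform $C$-subset $U$ and request its files uniformly at random, so that $M(U)=0$. A cache generated from any fixed memory state contains at least $C/2$ files of $U$ with probability at most $2^C(C/N)^{C/2}$. By a union bound over the $2^s$ states, $\Pr(|X_t\cap U|\ge C/2)\le1/2$. Each request is therefore a miss with probability at least $1/4$.
\end{remark}

\begin{corollary}[Minimax regret]\label{co:minimax}
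There is a policy with $O(Ck^{10})$ words and
\[
\mathcal R_T\le\mathcal R^*_T(N,C)+O\big(\sqrt{CT/k}\big).
\]
For $N\ge2C$, this is $(1+o(1))\,\mathcal R^*_T(N,C)$ as $T/C\to\infty$.
\end{corollary}
\begin{IEEEproof}
The expected cost on a fixed sequence depends only on the probabilities $x_{t,i}=\Pr(i\in X_t)$. Every vector in $[0,1]^N$ with sum at most $C$ can be realized in this way. So $\mathcal R^*_T$ is the value of the game in which the policy announces $x_t$ and the adversary replies with $\sigma_t$. The payoff is a function of the final counts minus $\sum_tx_{t,\sigma_t}$. By backward induction, some optimal policy depends only on the current counts.

Take $m\in[Ck^3,2Ck^3)$, so that $\Delta=O(\sqrt{CT/k})$. If $N\le km$, run the optimal policy directly. Otherwise, use the optimal policy for $km$ files in~\eqref{e:reduction}, and note that $\mathcal R^*_T(km,C)\le\mathcal R^*_T(N,C)$.
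\end{IEEEproof}

Unlike Corollary~\ref{co:fpl}, this statement does not bound the time or the scratch space used within a step.

We now turn to the setting of~\cite{nfpl}. Step $t$ brings a batch of $B$ requests with count vector $\mathbf r_t$, and the cost is $\sum_{i\notin X_t}r_{t,i}$. The policy observes only an estimate $\hat{\mathbf r}_t$.

\begin{corollary}[Noisy request estimates]\label{co:noisy}
Suppose the estimates are nonnegative and independent of each other and of the policy, with $\E\hat{\mathbf r}_t=\mathbf r_t$ and $\|\hat{\mathbf r}_t\|_1\le\hat A$. There is a policy with $O(Ck^9)$ words and regret $O\big(\sqrt{\hat ABCT}\big)$ over $T$ batches.
\end{corollary}
\begin{IEEEproof}
Let $q=B/\hat A\le1$. If $qT<C$, the trivial bound $BT$ suffices. Otherwise, at each step forward at most one request to the policy of Corollary~\ref{co:fpl}, choosing file $i$ with probability $\hat r_{t,i}/\hat A$. Run that policy with horizon $T_0=\lceil qT\rceil$, and restart it after every $T_0$ forwarded requests.

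The expected number of forwarded requests is $qT$, so the expected number of runs is at most $2$. The expected regret on the forwarded sequence, against any fixed set, is thus $O(\sqrt{CqT})$. File $i$ is forwarded at step $t$ with probability $r_{t,i}/\hat A$, independently of $X_t$. The true expected costs of the policy and of any fixed set are therefore $\hat A$ times their expected costs on the forwarded sequence.
\end{IEEEproof}

With a fixed number of samples per batch, $\hat A=B$, and we recover the rate $O(B\sqrt{CT})$ of~\cite{nfpl} without its $N$ counters. When each request is sampled with probability $f$, we have $\hat A=B/f$ and regret $O(B\sqrt{CT/f})$, compared with $O(B\sqrt{CT}/f)$ in~\cite{nfpl}. The factor $1/\sqrt f$ is the familiar one from label-efficient prediction~\cite{cls}. What is new here is the memory bound.

\section{Adaptive Adversaries}\label{sec:adaptive}

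An \emph{adaptive} adversary chooses $\sigma_t$ after seeing $X_1,\dots,X_{t-1}$. It sees neither $X_t$ nor the memory of the policy. The regret is now $\E[M(X)-\min_{|U|=C}M(U)]$. In this model, FPL with the Space-Saving counters of~\cite{ss} turns out to be optimal. Our lower bound uses a principle from~\cite{pr}: the adversary hides a set of good actions and penalizes those that were played recently.

\begin{theorem}[Adaptive tradeoff]\label{th:adaptive}
Let $W\ge C$ be an integer.
\begin{enumerate}
\item[(a)] There is a policy with $O(W)$ words whose regret against every adaptive adversary is at most $2\sqrt{CT}+CT/W$.
\item[(b)] If $N\ge(5600\,CW)^2$, every policy with at most $W\log_2N$ bits has regret at least $CT/(256W)-1/8$ against some adaptive adversary.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Space-Saving keeps $W$ counters, initially zero and unassigned. We rank them by value, with the tie-breaking order of FPL. A request for an assigned file increments its counter. Any other request takes over the lowest-ranked counter and increments it. By induction, the counter of an assigned file is at least its true count, and the true count of an unassigned file is at most the smallest counter. Hence the $C$ largest counters sum to at least the number of hits of the best static cache.

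At each step, apply FPL to the counters with fresh noise, and cache the files of the selected counters. Let $v_t$ be the counter incremented at step $t$. Let $p_t(v)$ be the probability of selecting counter $v$, which is a function of $v_1,\dots,v_{t-1}$. By Lemma~\ref{le:fpl}, for every sequence, $\sum_tp_t(v_t)$ is at least the sum of the $C$ largest final counters minus $2\sqrt{CT}$.

Exchanging the noises of two counters shows that the lower-ranked one is no more likely to be selected. Thus $p_t(v_t)\le C/W$ whenever $\sigma_t$ is unassigned. Given the past, the fresh noise is independent of $\sigma_t$. The conditional probability of a hit is therefore at least $p_t(v_t)-C/W$ in all cases. Summing over $t$ proves~(a).

(b) The adversary draws a uniform set $\Gamma$ of $128W$ files and divides time into epochs of $32W$ steps, the last of which may be shorter. A file is \emph{exposed} if it was cached or requested at an earlier step of the current epoch. The adversary requests a uniform unexposed file of $\Gamma$, or the smallest file of $\Gamma$ if all are exposed. All requests lie in $\Gamma$, so the best static cache has at least $CT/(128W)$ hits.

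Fix an epoch. Let $d_t$ be the number of unexposed files in $X_t\cap\Gamma$, and let $F$ be the event that $\sum_td_t\ge4W$ over the epoch. As long as the running sum, including $d_t$, is below $4W$, at least $64W$ files of $\Gamma$ are unexposed. Step $t$ is then a hit with conditional probability at most $d_t/(64W)$. The expected number of hits in the epoch is thus at most
\begin{equation}\label{e:epoch}
1/16+32W\Pr(F).
\end{equation}

For a fixed memory state $q$, let $F_q$ be the event that $F$ would occur if the epoch started from $q$, with the same $\Gamma$ and the same fresh randomness. Then $F\subseteq\bigcup_qF_q$, and there are at most $N^W$ states.

In the run from $q$, reveal the requests as they occur, and test each newly cached, unexposed file for membership in $\Gamma$. Stop at the $4W$-th positive test. All sets $\Gamma$ that are consistent with a transcript give it the same probability, so $\Gamma$ remains uniform among them. At most $32W(C+1)\le N/2$ files are revealed. Each test is therefore positive with conditional probability at most $256W/N$. There are at most $32WC$ tests, so
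\begin{align*}
\Pr(F_q)&\le\binom{32WC}{4W}\Big(\frac{256W}{N}\Big)^{4W}\\
&\le\Big(\frac{2048e\,CW}{N}\Big)^{4W}\le N^{-2W}.
\end{align*}
It follows that $\Pr(F)\le1/N$, and \eqref{e:epoch} is at most $1/8$. Over all epochs, the policy has at most $T/(256W)+1/8$ hits in expectation. Subtracting this from $CT/(128W)$ proves~(b).
\end{IEEEproof}

Suppose that $W\le T$ and that $N$ is at least a sufficiently large power of $T$, so that a word has $\Theta(\log N)$ bits. Theorem~\ref{th:adaptive} and the $\Omega(\sqrt{CT})$ lower bound show that the optimal adaptive regret with $\Theta(W)$ words is $\Theta(\sqrt{CT}+CT/W)$. Regret $O(\sqrt{CT})$ then requires $\Theta(\sqrt{CT})$ words, in contrast with Corollary~\ref{co:fpl}.

\begin{remark}
Suppose a policy updates its memory deterministically and uses randomness only to draw $X_t$ afresh. Its adaptive regret is then an average of its regrets on fixed sequences, so bound~(b) also holds against an oblivious adversary. In particular, FPL with fresh noise cannot match Corollary~\ref{co:fpl} using any deterministic counting structure.
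\end{remark}

\section{Conclusion}\label{sec:conclusion}

Against an oblivious adversary, the optimal regret for caching can be attained with memory nearly linear in the cache size, whatever the size of the catalog. Against an adaptive adversary on a large catalog, $\Theta(\sqrt{CT})$ words are necessary and sufficient.

Our results are theoretical. We have not optimized the constants or the powers of $k$, and as they stand they are too large for practical use. It remains open whether $O(C)$ words suffice for regret $O(\sqrt{CT})$, and whether catalog compression extends to networks of caches.

\end{document}
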